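# Detection limits of distribution-free tests on a large-dimensional covariance matrix with log-concave entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $\boldsymbol\Sigma=\mathbf I$ in the model $\mathbf Y=\boldsymbol\Sigma^{1/2}\mathbf X$, where the $p\times n$ matrix $\mathbf X$ has real i.i.d. entries of unknown law and $p/n\to c\in(0,\infty)$. The level must hold for all standardized laws with a given bound on the fourth moment, and the power is evaluated at log-concave laws. We construct one test that, for every log-concave law, detects all alternatives whose Frobenius distance from $\mathbf I$ exceeds a constant times $\mathcal I_n^{-1/2}$, where $\mathcal I_n$ is a trimmed Fisher information. Our lower bound matches this rate up to a constant for each law whose unbounded tails, if any, satisfy an integrability condition. It matches up to a factor $\log n$ for all log-concave laws. For uniform or exponential entries the optimal distance is of order $n^{-1/2}$, whereas the nonlinear shrinkage test has trivial worst-case power at every vanishing distance.

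**KEYWORDS**
adaptive test, Fisher information, large-dimensional covariance matrix, log-concave distribution, minimax lower bound, shrinkage test

## 1 | INTRODUCTION

Whether a covariance matrix equals the identity is a basic question of multivariate analysis. When the dimension $p$ is comparable to the sample size $n$, the classical tests must be modified (see, e.g., Chen, Zhang, & Zhong, 2010; Ledoit & Wolf, 2002; Wang & Yao, 2013). Bodnar, Parolya, and Veldman (2025) introduced the nonlinear shrinkage (NLS) test for this regime. They assume that $\mathbf Y=\boldsymbol\Sigma^{1/2}\mathbf X$ with i.i.d. entries in $\mathbf X$, and their critical value depends on the entry law only through its kurtosis. They leave the asymptotic power open. We ask how much can be gained by any test that knows equally little about the entry law.

For normal data, Cai and Ma (2013) proved that the smallest uniformly detectable Frobenius distance is of order $\sqrt{p/n}$. Onatski, Moreira, and Hallin (2013) and Hansen, Ploberger, and Tong (2026) obtained Gaussian power envelopes for spiked and dense alternatives, respectively. For smooth non-normal densities, Perry, Wein, Bandeira, and Moitra (2018) and Jung, Chung, and Lee (2023) showed that an entrywise transformation lowers the threshold for detecting spikes. That gain depends on the Fisher information, and it changes constants rather than orders. We are not aware of an earlier determination of the minimax rate when the entry law is unknown and may have infinite Fisher information.

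We treat this problem for log-concave entries. Under a mild tail condition, the optimal rate is $\sqrt{p/(n\mathcal I_n)}$, where the trimmed information $\mathcal I_n$ has order between $1$ and $n$. The Gaussian rate can therefore be improved by a factor as large as $\sqrt n$, and no log-concave law permits more. A single test attains all these rates, with no restriction on the form of the alternative. The lower bound holds even if the first four moments are known.

Several ideas come from earlier work. Entrywise transformations are taken from the papers just cited. Fast rates caused by an edge of the support are classical in one dimension (Ibragimov & Has'minskii, 1981), and adaptation to them in location problems was studied by Kao, Xu, and Zhang (2024) and Compton and Valiant (2025). Random matchings serve as priors in Daskalakis, Dikkala, and Kamath (2019). Our Lemma 2 adapts the cycle calculation for broken samples of Bai and Hsing (2005) and Jiao, Wu, and Xu (2025).

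Section 2 gives the assumptions and a limitation of the NLS test. Section 3 presents the lower bound, the test, and the resulting rates. Section 4 concludes, and the proofs are in the appendices.

## 2 | PRELIMINARY RESULTS

We observe the $p\times n$ matrix
$$\mathbf Y=\boldsymbol\Sigma^{1/2}\mathbf X,\tag{1}$$
where $p=p(n)$ and $p/n\to c\in(0,\infty)$. We test $H_0:\boldsymbol\Sigma=\mathbf I$ and always assume the following.

- **(A1)** $\boldsymbol\Sigma$ is nonrandom and positive definite, and $\boldsymbol\Sigma^{1/2}$ is its symmetric positive definite root.
- **(A2)** The entries of $\mathbf X$ are real and i.i.d. Their law $\mu$ has mean zero, variance one, and a finite fourth moment.

Let $\mathcal P_K$ be the class of such laws with fourth moment at most $K$. Power is studied under the next assumption.

- **(A3)** $\mu$ belongs to the class $\mathcal L$ of standardized laws with a log-concave density.

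We write $f$ for the density and $F$ for the distribution function. The last assumption is used only to make the two bounds meet.

- **(A4)** If the support of $\mu$ is unbounded below, then $\int_{-\infty}^0x^2f^3/F^2\,dx<\infty$. If it is unbounded above, then $\int_0^\infty x^2f^3/(1-F)^2\,dx<\infty$.

Assumption (A4) is void for bounded support. It also holds whenever $|(\log f)'|$ grows at most polynomially in each unbounded tail.

Fix $\alpha\in(0,1/2)$ and $K$. A test $\phi$ is called *distribution-free* if $\mathbb E_{\nu,\mathbf I}\phi\le\alpha$ for all $\nu\in\mathcal P_K$. The *separation radius* $r_n(\mu)$ is the infimum of those $r$ for which some distribution-free test satisfies
$$\inf_{\|\boldsymbol\Sigma-\mathbf I\|_F\ge r}\mathbb E_{\mu,\boldsymbol\Sigma}\,\phi\ge1-\alpha .$$
The test in this definition may be tailored to $\mu$.

Put $\psi(u)=f(F^{-1}(u))$ and define
$$\mathcal I_n(\mu)=\int_{1/n}^{1-1/n}\frac{\psi(u)^2}{\min(u,1-u)^2}\,du,\qquad 
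\mathcal J_n(\mu)=\int_{1/n}^{1-1/n}\frac{\{1+F^{-1}(u)^2\}\,\psi(u)^2}{\min(u,1-u)^2}\,du .$$
Lemma 1 in Appendix A gives an absolute constant $C$ such that, for $\mu\in\mathcal L$ and $n\ge4$,
$$C^{-1}\le\mathcal I_n\le\mathcal J_n\le C\min\{n,\ \mathcal I_n\log^2n\}.\tag{2}$$

The NLS statistic is $T_\varepsilon(\mathbf Y)=\sum_i\lambda_i/(\lambda_i+\varepsilon)$, where the $\lambda_i$ are the eigenvalues of $\mathbf S=\mathbf Y\mathbf Y^T/n$.

**Proposition 1.** *Assume (A2), and let $\varepsilon>0$ and $0<r\le1/2$. There is a diagonal $\boldsymbol\Sigma$ with $\|\boldsymbol\Sigma-\mathbf I\|_F=r$ such that $\mathbb E|T_\varepsilon(\mathbf Y)-T_\varepsilon(\mathbf X)|\le r+4r^2$.*

If $r\to0$, then $T_\varepsilon$ has the same limiting distribution under these heteroscedastic alternatives as under $H_0$. Thus the NLS test cannot detect all alternatives at a vanishing distance, whatever the entry law.

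## 3 | LOWER BOUND AND AN ADAPTIVE TEST

**Theorem 1.** *For every $\eta>0$ there is $b_1=b_1(c,\eta)>0$ such that the following holds for all large $n$. For every $\mu\in\mathcal L$ there is a law $\nu$, with the same first four moments as $\mu$, such that every test satisfies*
$$\inf_{\|\boldsymbol\Sigma-\mathbf I\|_F\ge b_1\mathcal J_n(\mu)^{-1/2}}\mathbb E_{\mu,\boldsymbol\Sigma}\,\phi\le\mathbb E_{\nu,\mathbf I}\,\phi+\eta .$$
*If the third and fourth moments need not agree, one can take $\nu\in\mathcal L$.*

The alternatives in the proof mix the rows in hidden pairs. The resulting change in the marginal law is absorbed by the unknown null law.

The test that we now construct first checks that the rows have similar tails. It then looks for correlation between the tail events of one row and the values of the others.

Let $L$ be a large constant and $N=\lfloor n/4\rfloor$. Take four disjoint groups of $N$ columns, and let $\mathbf S^{(3)},\mathbf S^{(4)}$ be the analogues of $\mathbf S$ for the last two. Put $u_j=32^{-j}$ and $n_j=Nu_j$, and let $m$ be the largest integer with $n_{m+1}\ge L$.

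**Step 1.** Reject if $|\operatorname{tr}\mathbf S-p|>L$, if $\min_iS_{ii}<1/2$, or if $\operatorname{tr}[(\mathbf S^{(3)}-\mathbf I)(\mathbf S^{(4)}-\mathbf I)]>L$.

**Step 2.** For $1\le j\le m+1$, let $t_j$ be the $\lceil pn_j\rceil$th smallest entry of group 1. Flag a row at level $j$ if the number of its entries in group 2 that are at most $t_j$ lies outside $[n_j/2,2n_j]$. Reject if, for some $j$, more than $pe^{-\sqrt{n_j}}$ rows are flagged.

**Step 3.** Put $\hat h_j=1/(t_j-t_{j+1})$ and $\Lambda_k=\sum_{j=1}^ku_j\hat h_j^2$. For each $1\le l\le m$, let $k_0$ be the smallest index with $\Lambda_{k_0}\ge\Lambda_l/2$. Let $k=k(l)$ maximize $u_j\hat h_j^4$ over $1\le j\le k_0$, and define
$$G_l(x)=\Lambda_k^{-1/2}\sum_{j=1}^k\hat h_j\min\{1,\hat h_j(t_j-x)_+\}.$$
Let $g_l$ be $G_l$ minus its average over the entries of group 2. For a column $\mathbf y=(y_1,\dots,y_p)^T$, set $y_0=1$ and
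$$\boldsymbol\xi_l(\mathbf y)=\big(g_l(y_i)\,y_r\big)_{1\le i\le p,\ 0\le r\le p,\ r\ne i}\in\mathbb R^{p^2}.$$
With bars denoting group averages, put
$$U_l=\big\langle\bar{\boldsymbol\xi}_l^{(3)},\bar{\boldsymbol\xi}_l^{(4)}\big\rangle,\qquad 
V_l=\max_{|\mathbf v|=1}\frac1N\sum_{\mathbf y\in\text{group 3}}\Big|\sum_{i=1}^pv_ig_l(y_i)\Big| .$$
Reject if $\max(U_l,V_l^2)>\sqrt{n_l}$ for some $l$.

Steps 2 and 3 are applied to both $\mathbf Y$ and $-\mathbf Y$. They are skipped if two entries of $\mathbf Y$ coincide. The test $\phi_n$ rejects if any step does.

**Theorem 2.** *There are constants $L$ and $b_2$, depending only on $c$, $K$, and $\alpha$, such that for all large $n$*
$$\sup_{\nu\in\mathcal P_K}\mathbb E_{\nu,\mathbf I}\,\phi_n\le\alpha
\qquad\text{and}\qquad
\inf_{\mu\in\mathcal L}\ \inf_{\|\boldsymbol\Sigma-\mathbf I\|_F\ge b_2\mathcal I_n(\mu)^{-1/2}}\mathbb E_{\mu,\boldsymbol\Sigma}\,\phi_n\ge1-\alpha .$$

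**Corollary 1.** *For $\mu\in\mathcal L\cap\mathcal P_K$ and large $n$,*
$$b_1\mathcal J_n(\mu)^{-1/2}\le r_n(\mu)\le b_2\mathcal I_n(\mu)^{-1/2}.$$
*If $\mu$ is fixed and also satisfies (A4), then $r_n(\mu)\asymp\mathcal I_n(\mu)^{-1/2}$. In that case, $r_n(\mu)\to0$ if and only if the Fisher information of $\mu$ is infinite.*

Here the Fisher information is $\int f'^2/f$ if $f$ is absolutely continuous on $\mathbb R$, and is infinite otherwise.

**TABLE 1** Orders for standardized entry laws.

| Entry law | $\mathcal I_n$ | $r_n(\mu)$ |
|---|---|---|
| Normal, logistic, Laplace; gamma or Weibull with shape $a>2$ | $1$ | $1$ |
| Gamma or Weibull with shape $2$ | $\log n$ | $(\log n)^{-1/2}$ |
| Gamma or Weibull with shape $1<a<2$ | $n^{2/a-1}$ | $n^{1/2-1/a}$ |
| Uniform, exponential, half-normal | $n$ | $n^{-1/2}$ |

Both laws simulated by Bodnar et al. (2025), the normal and $\mathrm{Gamma}(4,2)-2$, belong to the first row. For them, no distribution-free test has a vanishing radius. In the other rows, $\phi_n$ detects alternatives that the NLS test misses by Proposition 1.

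## 4 | SUMMARY

For log-concave entries satisfying (A4), the trimmed information determines the detection limit of distribution-free tests in model (1). One test attains this limit up to a constant without knowing the law.

Without (A4), the bounds may differ by a factor of order $\log n$, and we have not closed this gap. The test serves to prove attainability. Its constants are not optimized, computing $V_l$ requires a nonconvex optimization, and we make no claim about small samples.

## APPENDIX A. AUXILIARY RESULTS

We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $c$ and $K$ unless stated otherwise. The symbol $\|\cdot\|$ denotes the operator norm, $\|\cdot\|_s$ the $L^s$ norm, and $|\cdot|$ the Euclidean norm. Throughout, $n$ is sufficiently large.

For the Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, we use $H^2/2\le\mathrm{TV}\le H$. Both $H^2$ and $\mathrm{TV}$ are subadditive over products and do not increase under marginalization. Also, $\mathrm{TV}\le\sqrt{\chi^2}$.

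The first lemma collects known facts. See Lovász and Vempala (2007, Section 5) for (a) and (b), and Bobkov (1996, 1999) for (c) and (d).

**Lemma 1.** *There is an absolute constant $c_0>0$ such that the following holds for all $\mu\in\mathcal L$.*

*(a) A linear combination of independent variables with law $\mu$, scaled to unit variance, has a law in $\mathcal L$.*

*(b) We have $f(x)\le\min\{1,c_0^{-1}e^{-c_0|x|}\}$, $f\ge c_0$ on $[-c_0,c_0]$, and $F(0)\ge1/e$.*

*(c) The function $\psi$ is concave on $(0,1)$, and $\psi(1/2)\ge1/\sqrt{12}$.*

*(d) For locally Lipschitz $g$, $\operatorname{Var}_\mu g\le12\int g'^2d\mu$.*

Put $h(u)=\psi(u)/u$. By (c), $h$ is nonincreasing, and
$$\tfrac12\le h(v)\le h(u)\le1/u,\qquad\psi(u)\le2\psi(v)\qquad(0<u\le v\le\tfrac12).\tag{3}$$
In particular, $\psi(u)\asymp\psi(v)$ when $u\asymp v$ and both are at most $1/2$. Since $(\log F)'=h(F)$, the function $\log F$ is concave. Hence
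$$F(F^{-1}(u)+z)\le ue^{h(u)z},\qquad z\in\mathbb R.\tag{4}$$

For even $p$ and a density $\pi$ with $\pi(y_1,y_2)=\pi(y_2,y_1)$, define a law $Q_\pi$ on $p\times n$ matrices as follows. Choose a uniform perfect matching of the rows. Then fill each matched pair, independently, with $n$ independent draws from $\pi$.

**Lemma 2.** *Let $\nu$ be the marginal of $\pi$, and put $t=\{1+\chi^2(\pi\,\|\,\nu\otimes\nu)\}^n-1$. If $t<1$, then $\chi^2(Q_\pi\,\|\,\nu^{\otimes np})\le t/(1-t)$.*

*Proof.* The likelihood ratio of one pair of rows is a symmetric kernel $\mathcal K$ on $L^2(\nu^{\otimes n})$. It fixes the constants, and its other eigenvalues have sum of squares $t$.

The inner product of the likelihood ratios of two matchings factors over the cycles of their union. A cycle containing $j$ pairs of the first matching contributes $\operatorname{tr}\mathcal K^{2j}\le1+t^j$. The product is therefore at most $\sum_St^{|S|}$. Here $S$ runs over the sets of pairs of the first matching whose union is closed under the second.

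For a uniform second matching, a given set of $j$ pairs has this property with probability $\binom{p/2}{j}/\binom p{2j}$. So the second moment of the likelihood ratio of $Q_\pi$ is at most
$$\sum_jt^j\binom{p/2}j^2\Big/\binom p{2j}\le\frac1{1-t}.\qquad∎$$

**Lemma 3.** *Let $x_1,\dots,x_p$ be i.i.d. with law $\mu\in\mathcal L$, and let $\mathbb E_i$ denote integration over $x_i$. For square-integrable, locally Lipschitz functions $P_1,\dots,P_p$ of these variables,*
$$\Big\|\sum_i(P_i-\mathbb E_iP_i)\Big\|_2^2\le\sum_i\Big(\|P_i\|_2^2+12\sum_{r\ne i}\|\partial_rP_i\|_2^2\Big).$$

*Proof.* Let $P_i=\sum_SP_{i,S}$ be the Hoeffding decomposition. By orthogonality and the Cauchy–Schwarz inequality, the left side is at most
$$\sum_i\sum_{S\ni i}|S|\,\|P_{i,S}\|_2^2\le\sum_i\Big(\|P_i\|_2^2+\sum_{r\ne i}\|P_i-\mathbb E_rP_i\|_2^2\Big).$$
Now apply Lemma 1(d). ∎

Finally, let $U$ be the inner product of two independent averages of $N$ i.i.d. copies of a random vector. Suppose that this vector has mean $\boldsymbol\theta$ and covariance matrix at most $\mathbf C$ in the positive semidefinite order. Direct expansion gives
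$$\mathbb EU=|\boldsymbol\theta|^2,\qquad\operatorname{Var}U\le\frac{2\boldsymbol\theta^T\mathbf C\boldsymbol\theta}N+\frac{\operatorname{tr}\mathbf C^2}{N^2}.\tag{5}$$

## APPENDIX B. PROOFS OF PROPOSITION 1, THEOREM 1, AND COROLLARY 1

*Proof of Proposition 1.* Let $\mathbf D$ be diagonal with independent, equally likely entries $\pm r/\sqrt p$. For $0\le t\le1$, put
$$\mathbf R_t=\{\mathbf X^T(\mathbf I+t\mathbf D)\mathbf X/n+\varepsilon\mathbf I\}^{-1},\qquad\mathbf P_t=\mathbf X\mathbf R_t\mathbf X^T/n,\qquad\mathbf Q_t=\varepsilon\mathbf X\mathbf R_t^2\mathbf X^T/n .$$
Then $0\preceq\mathbf Q_t\preceq\mathbf P_t\preceq(\mathbf I+t\mathbf D)^{-1}\preceq2\mathbf I$. At $\boldsymbol\Sigma=\mathbf I+t\mathbf D$, the statistic equals $T(t)=n-\varepsilon\operatorname{tr}\mathbf R_t$. Thus
$$T'(0)=\operatorname{tr}(\mathbf D\mathbf Q_0),\qquad|T''(t)|=2|\operatorname{tr}(\mathbf D\mathbf P_t\mathbf D\mathbf Q_t)|\le8r^2 .$$
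Since $0\preceq\mathbf Q_0\preceq\mathbf I$, averaging over the signs gives $\mathbb E|T'(0)|\le r$. Some choice of signs therefore satisfies the claim. ∎

*Proof of Theorem 1.* Let $\delta=b(n\mathcal J_n)^{-1/2}$ with $b>0$ small, so that $\delta\lesssim bn^{-1/2}$ by (2). For independent $x_1,x_2$ with law $\mu$, let $\pi$ be the density of
$$(y_1,y_2)=\big((1-\delta)x_1+\delta x_2,\ \delta x_1+(1-\delta)x_2\big).$$
Log-concavity gives $f(y_1)f(y_2)\ge f(x_1)f(x_2)$. Therefore
$$\pi(y_1,y_2)=\frac{f(x_1)f(x_2)}{1-2\delta}\le2f(y_1)f(y_2).\tag{6}$$
Lemma 4 below shows that $\rho:=H^2(\pi,f\otimes f)\lesssim b/n$.

Let $\nu_1$ be the marginal of $\pi$, and put $\mathcal B=\{\nu_1<f/2\}$. Since $H^2(\nu_1,f)\le\rho$, we have $\mu(\mathcal B)\le12\rho$. By (6), $\pi(\mathcal B\times\mathcal B)\lesssim\rho^2$. Let $\tilde\pi$ be $\pi$ conditioned on the complement of $\mathcal B\times\mathcal B$, and let $\tilde\nu$ be its marginal. Then
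$$\mathrm{TV}(\tilde\pi,\pi)\lesssim\rho^2,\qquad\tilde\pi\le3f\otimes f,\qquad\tilde\nu\ge f/2\ \text{ on }\mathcal B^c,\qquad H^2(\tilde\pi,\tilde\nu\otimes\tilde\nu)\lesssim\rho,$$
where the last bound follows from the triangle inequality.

We claim that $\chi^2(\tilde\pi\,\|\,\tilde\nu\otimes\tilde\nu)\lesssim\rho$. On $\mathcal B^c\times\mathcal B^c$ we have $\tilde\pi\le12\,\tilde\nu\otimes\tilde\nu$, so the $\chi^2$ integrand is at most a constant times the Hellinger integrand. Elsewhere it is at most
$$\tilde\nu\otimes\tilde\nu+\tilde\pi^2/(\tilde\nu\otimes\tilde\nu).$$
The first term integrates there to at most $6\mu(\mathcal B)$. The second vanishes on $\mathcal B\times\mathcal B$. On $\mathcal B\times\mathcal B^c$ it is at most $6f(y_1)\tilde\pi(y_1,y_2)/\tilde\nu(y_1)$, whose integral is at most $6\mu(\mathcal B)$. The set $\mathcal B^c\times\mathcal B$ is treated symmetrically, and the claim follows.

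For even $p$, apply Lemma 2 to $\tilde\pi$ and then undo the conditioning. This gives
$$\mathrm{TV}(Q_\pi,\nu_1^{\otimes np})\lesssim\sqrt{n\rho}+np\rho^2\lesssim\sqrt b .$$
For odd $p$, append one unmixed row. This adds at most $\sqrt{n\rho}$ to the distance.

Now divide all entries by $\kappa=\{(1-\delta)^2+\delta^2\}^{1/2}$. Given the matching, the mixing matrix is symmetric and positive definite, so the data follow (1). The corresponding $\boldsymbol\Sigma$ has at least $p-1$ off-diagonal entries equal to $2\delta(1-\delta)/\kappa^2\ge\delta$. Hence $\|\boldsymbol\Sigma-\mathbf I\|_F\gtrsim b\mathcal J_n^{-1/2}$. The comparison law $\nu_1$ becomes the law $\nu_0\in\mathcal L$ of $\{(1-\delta)x_1+\delta x_2\}/\kappa$. The smallest power is at most the average power over matchings. Choosing $b$ small proves the last assertion of the theorem.

By additivity of cumulants, the third and fourth moments of $\nu_0$ differ from those of $\mu$ by $O(\delta^2)$. Add to the density of $\nu_0$ a polynomial of degree at most four, restricted to $[-c_0,c_0]$. Choose it so that the total mass and first four moments become those of $\mu$. This is a fixed nonsingular linear system, so the coefficients are $O(\delta^2)$. By Lemma 1(b), the result is a probability density $\nu$ with $H^2(\nu,\nu_0)\lesssim\delta^4$. Replacing $\nu_0$ by $\nu$ costs at most $C\sqrt{np}\,\delta^2\lesssim b^2$ in total variation. ∎

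**Lemma 4.** *For $\delta\le1/4$, we have $H^2(\pi,f\otimes f)\lesssim\delta^2\mathcal J_n+\delta\sqrt{\mathcal J_n/n}$.*

*Proof.* Put $s=\sqrt f$ and $\delta'=\delta/(1-2\delta)$. Then $x_1=y_1+\delta'(y_1-y_2)$, and symmetrically for $x_2$. We have
$$0\le s(y_1)s(y_2)-s(x_1)s(x_2)\le s(y_2)|s(y_1)-s(x_1)|+s(y_1)|s(y_2)-s(x_2)|.$$
Consequently,
$$H^2(\pi,f\otimes f)\lesssim\delta^2+\int f(z)\int\{s(y)-s(y+\delta'(y-z))\}^2\,dy\,dz .$$

Fix $z$, and consider the interval with endpoints $y$ and $y+\delta'(y-z)$. If it contains $x$, its length is at most $\delta'|x-z|$. The set of $y$ for which it contains $x$ also has length at most $\delta'|x-z|$.

Split the interval at $q_-=F^{-1}(1/n)$ and $q_+=F^{-1}(1-1/n)$. Use the Cauchy–Schwarz inequality on the middle part and $(\sqrt a-\sqrt b)^2\le|a-b|$ on the outer parts. Integration over $y$ and $z$ bounds the double integral by a constant times
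$$\delta^2\int_{q_-}^{q_+}(1+x^2)s'(x)^2dx+\delta\int_{\mathbb R\setminus(q_-,q_+)}(1+|x|)\,|df|(x).$$
With $u=F(x)$, we have $4s'(x)^2dx=\psi'(u)^2du$. Concavity gives $|\psi'(u)|\le\psi(u)/\min(u,1-u)$, so the first integral is at most $\mathcal J_n$.

By (3) and unimodality, the variation of $f$ on $(-\infty,t]$ is at most $4f(t)$ for $t=q_-$ and for almost every $t<q_-$. Since $f(q_-)\ge1/(2n)$, it follows that
$$\int_{-\infty}^{q_-}(1+|x|)\,|df|\le4(1+|q_-|)f(q_-)+\frac4n\lesssim(1+|q_-|)f(q_-).$$
For $1/n\le u\le2/n$, (3) gives $\psi(u)\ge f(q_-)/2$ and $|F^{-1}(u)-q_-|\le2$. Hence $\mathcal J_n\gtrsim n(1+q_-^2)f(q_-)^2$, which bounds the left tail by $C\sqrt{\mathcal J_n/n}$. The right tail follows by reflection. ∎

*Proof of Corollary 1.* The two bounds follow from Theorem 2 and from Theorem 1 with $\eta<1-2\alpha$. On a bounded side of the support, the weight in $\mathcal J_n$ is bounded. Under (A4), an unbounded side contributes $O(1)$ to $\mathcal J_n$. Thus $\mathcal J_n\asymp\mathcal I_n$, with constants depending on $\mu$.

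If $f$ jumps at an endpoint of its support, then $\mathcal I_n\asymp n$ and the Fisher information is infinite. Otherwise $\psi(0+)=\psi(1-)=0$, and the Fisher information is $\int_0^1\psi'^2$. Concavity and Hardy's inequality then give
$$\int_0^1\psi'^2\le\lim_n\mathcal I_n\le4\int_0^1\psi'^2 .\qquad∎$$

For Table 1, note that $f(x_0+t)\asymp t^{a-1}$ at a left endpoint $x_0$ implies $h(u)\asymp u^{-1/a}$. For the sufficient condition stated after (A4), note that $|(\log f)'|\le P$ on $[x-1,x]$ implies $f(x)/F(x)\le1+P$.

## APPENDIX C. PROOF OF THEOREM 2

We use the following observation repeatedly. If a measure $Q$ satisfies $Q(-\infty,t_j)\le\kappa u_j$ for all $j\le k(l)$, then
$$\int G_l^2\,dQ\le\frac\kappa{\Lambda_k}\sum_{j,j'\le k}\hat h_j\hat h_{j'}\sqrt{u_ju_{j'}}\;32^{-|j-j'|/2}\le2\kappa.\tag{7}$$

### C.1 Size of the test

In this subsection the implied constants do not depend on $L$.

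*Step 1.* For a column $\mathbf x$ of $\mathbf X$, we have $\operatorname{Var}(\mathbf x^T\mathbf B\mathbf x)\lesssim\|\mathbf B\|_F^2$. The covariance of $\mathbf y\mathbf y^T$ is therefore at most $C\,\boldsymbol\Sigma\otimes\boldsymbol\Sigma$. Put $D=\|\boldsymbol\Sigma-\mathbf I\|_F$. By (5), the last statistic of Step 1 has mean $D^2$ and variance $\lesssim1+D^4/n$. Also, $\operatorname{Var}(\operatorname{tr}\mathbf S)\lesssim1+D^2/n$.

Under $H_0$, the lower-tail bound for sums of nonnegative variables gives $\mathbb P(S_{ii}<1/2)\le e^{-n/(8K)}$. So Step 1 has size at most $C/L^2+o(1)$.

*Step 2.* Represent the entries as quantile transforms of independent uniform variables. Let $\omega_j$ be the uniform order statistic corresponding to $t_j$. By Chebyshev's inequality, $0.9u_j\le\omega_j\le1.1u_j$ for all $j$ with probability tending to one.

If the data have no ties, the row counts agree with those of the uniform variables. Given group 1, the latter are $\mathrm{Bin}(N,\omega_j)$. They leave $[n_j/2,2n_j]$ with probability at most $2e^{-n_j/20}$. By Markov's inequality, Step 2 has size at most
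$$\sum_j2e^{\sqrt{n_j}-n_j/20}+o(1).$$

*Step 3.* Since $\nu(-\infty,t_j)\le\omega_j$, (7) gives $\int G_l^2d\nu\le3$. Put $\bar g_l=\int g_l\,d\nu$. Given group 1, the mean of $p\bar g_l^2$ is at most $3/N$. Hence $p\bar g_l^2\le1$ for all $l$ with probability tending to one. Condition on groups 1 and 2 with these properties.

Let $\mathbf B$ be an array indexed like $\boldsymbol\xi_l$, and split $g_l=(g_l-\bar g_l)+\bar g_l$ in $\langle\mathbf B,\boldsymbol\xi_l\rangle$. In the first part, terms belonging to different unordered pairs $\{i,r\}$ are orthogonal. The second part has second moment at most $p\bar g_l^2|\mathbf B|^2$. Thus $\mathbb E\langle\mathbf B,\boldsymbol\xi_l\rangle^2\lesssim|\mathbf B|^2$. Since $|\mathbb E\boldsymbol\xi_l|\le1$, (5) gives $\mathbb EU_l^2\lesssim1$.

Symmetrization and contraction (Ledoux & Talagrand, 1991) give
$$\mathbb EV_l\le\sup_{|\mathbf v|=1}\mathbb E\Big|\sum_iv_ig_l(y_i)\Big|+4\Big(\frac pN\int g_l^2d\nu\Big)^{1/2}\lesssim1 .$$
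So Step 3 has size at most $C\sum_ln_l^{-1/4}+o(1)\le C'L^{-1/4}+o(1)$.

All these bounds are uniform over $\mathcal P_K$. For large $L$, the total size is at most $\alpha$.

### C.2 Reduction of the alternatives

Let $\mu\in\mathcal L$ and $\|\boldsymbol\Sigma-\mathbf I\|_F\ge b\,\mathcal I_n^{-1/2}$, where $b\ge1$. Ties have probability zero. Replacing $\mathbf Y$ by $-\mathbf Y$ if necessary, we may assume that
$$\int_{1/n}^{1/2}h(u)^2du\ge\mathcal I_n/2 .\tag{8}$$
By the variance bounds for Step 1 and Chebyshev's inequality, Step 1 rejects with probability at least $1-C/L^2-o(1)$ unless
$$\|\boldsymbol\Sigma-\mathbf I\|_F^2\le2L,\qquad|\operatorname{tr}\boldsymbol\Sigma-p|\le2L,\qquad\min_i\Sigma_{ii}\ge1/4.\tag{9}$$

Condition on group 1. Let $F_i$ and $f_i$ be the distribution function and density of an entry in row $i$. Say that row $i$ *matches level $j$* if
$$u_j/4\le F_i(t_j)\le4u_j .$$
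A row that does not match level $j$ escapes being flagged with probability at most $e^{-n_j/20}$. By Markov's inequality, at least half of these rows are flagged with probability at least $1-2e^{-L/20}$. This needs no independence between rows. Step 2 therefore rejects with at least that probability unless
$$\#\{i:\text{row }i\text{ does not match level }j\}\le2pe^{-\sqrt{n_j}},\qquad1\le j\le m+1.\tag{10}$$

Fix $L$ so large that all the error bounds above are below $\alpha$ and $\sum_j2e^{-\sqrt{n_j}}\le1/2$. Assume (9) and (10), and condition also on group 2. It remains to show that Step 3 rejects with high probability. From now on, constants may depend on $L$. They do not depend on $b$, $n$, $\mu$, $\boldsymbol\Sigma$, or the conditioned data.

Put $\mathbf A=\boldsymbol\Sigma^{1/2}$ and $\boldsymbol\Delta=\mathbf A-\mathbf I$. For one column, write
$$y_i=a_ix_i+\zeta_i,\qquad a_i=A_{ii},\qquad\zeta_i=\sum_{r\ne i}A_{ir}x_r,\qquad\sigma_i^2=\operatorname{Var}\zeta_i .$$
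By (9), $\|\mathbf A\|\lesssim1$ and $\|\boldsymbol\Delta\|_F\asymp\|\boldsymbol\Sigma-\mathbf I\|_F\lesssim1$. Since $\Sigma_{ii}\le\|\mathbf A\|a_i$, we also have $a_i\asymp1$. If $\sigma_i>0$, then Lemma 1 applies to $\zeta_i/\sigma_i$. In particular, $\mathbb P(\zeta_i\le0)\ge1/e$, so
$$F(t/a_i)\le eF_i(t).\tag{11}$$
By (10), all rows match levels 1 and 2. From $F_i(t_1)\le1/8$, $F_i(0)\ge1/e$, and $f_i\le2$, we obtain $t_j\le t_1\le-1/10$.

At least $p/2$ rows match every level. Let $\sigma_*$ be a median of their values $\sigma_i$, and let $\mathcal R_*$ consist of those among them with $\sigma_i\le\sigma_*$. Then
$$|\mathcal R_*|\ge p/4,\qquad p\sigma_*^2\le4\|\boldsymbol\Delta\|_F^2 .$$
Put $h_j=h(u_j)$. Let $l$ be the largest $j\le m$ with $\sigma_*h_j\le\gamma$, where $\gamma>0$ is a small constant fixed in Lemma 5. This index exists because $\sigma_*\lesssim p^{-1/2}$ and $h_1\le32$. We analyze Step 3 for this $l$, and write $k=k(l)$, $\Lambda=\Lambda_k$, $G=G_l$, $g=g_l$, and $\boldsymbol\xi=\boldsymbol\xi_l$.

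### C.3 Tails of the rows

**Lemma 5.** *For $j\le l$, we have $\hat h_j\asymp h_j$. Moreover, $u_j/256\le F(t/a_i)\le11u_j$ for $i\in\mathcal R_*$ and $t\in[t_{j+1},t_j]$.*

*Proof.* Let $i\in\mathcal R_*$. The upper bound on $F(t/a_i)$ follows from (11). Put $u=u_j/256$, so that $h(u)\sigma_i\le512\gamma$ by (3). For small $\gamma$, (4) gives
$$F_i(a_iF^{-1}(u))\le u\,\mathbb Ee^{h(u)|\zeta_i|/a_i}<2u\le F_i(t_{j+1}).$$
This proves the lower bound.

On $[t_{j+1}/a_i,t_j/a_i]$, the density $f$ is thus of order $u_jh_j$, and its integral is at most $11u_j$. Hence $t_j-t_{j+1}\lesssim1/h_j$.

Conversely, extend $\psi$ by zero at $0$ and $1$. Jensen's inequality gives $f_i(t)\le\psi(F_i(t))/a_i\lesssim u_jh_j$ on $[t_{j+1},t_j]$. Since $F_i(t_j)-F_i(t_{j+1})\ge u_j/8$, we get $t_j-t_{j+1}\gtrsim1/h_j$. ∎

**Lemma 6.** *We have $1\lesssim\Lambda\lesssim n$, and*
$$uh(u)^4\lesssim u_kh_k^4\quad(u_k\le u<1),\qquad\Lambda\lesssim\frac{h_k^2n_k^2}N,\qquad\Lambda\|\boldsymbol\Delta\|_F^2\gtrsim\sqrt{b\,n_l}.\tag{12}$$

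*Proof.* The bounds $1\lesssim\Lambda\lesssim n$ follow from Lemma 5 and (3). The first inequality in (12) holds at $u=u_j$, $j\le k$, by the choice of $k$. It extends to all $u\ge u_k$ because $h$ is nonincreasing.

By the choice of $k_0\ge k$ and by (3),
$$\Lambda\le\Lambda_l\le2\sum_{j=k}^lu_j\hat h_j^2\lesssim\sum_{j=k}^l\frac{u_k^2h_k^2}{u_j}\lesssim Nu_k^2h_k^2 .$$
This is the second inequality.

For $k<j\le k_0$, we have $u_j\hat h_j^2\le(u_j/u_k)^{1/2}u_k\hat h_k^2$. Hence $\Lambda\ge\Lambda_{k_0}/2\ge\Lambda_l/4$. Splitting the integral in (8) at $u_l$ and using (3) gives
$$\mathcal I_n\lesssim\Lambda_l+nu_l^2h_l^2\lesssim n_l\Lambda .$$
Therefore $\Lambda\|\boldsymbol\Delta\|_F^2\gtrsim b^2/n_l$.

We also have $\Lambda\|\boldsymbol\Delta\|_F^2\gtrsim n_l$. If $l=m$, this follows from $n_l\lesssim1$ and $b\ge1$. If $l<m$, then $\sigma_*h_l\ge\gamma/64$, and so $\Lambda\|\boldsymbol\Delta\|_F^2\gtrsim u_lh_l^2p\sigma_*^2\gtrsim n_l$. The geometric mean of the two bounds, with weights $1/4$ and $3/4$, gives the last inequality. ∎

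Put $q=F^{-1}(u_k)$. The first inequality in (12) implies $h_k\gtrsim u_k^{-1/4}$. It also shows that $F^{1/4}$ is Lipschitz on $[q,\infty)$ with constant $\lesssim u_k^{1/4}h_k$. Hence, for all real $x$ and $z$,
$$F(x+z)\lesssim\max\{F(x),u_k\}\,(1+h_k|z|)^4.\tag{13}$$

Let $j_i$ be the largest $j\le k$ such that row $i$ matches levels $1,\dots,j+1$. Define
$$R_i=u_{j_i}/u_k\ge1,\qquad\mathcal R=\{i:R_i=1\}.$$
A row with $j_i=j<k$ does not match level $j+2$. By (10), there are at most $2pe^{-\sqrt{n_j}/32}$ such rows. Since $n_kR_i=n_{j_i}$, for each fixed $d$ we obtain
$$\sum_{i\notin\mathcal R}(n_kR_i)^d\lesssim p,\qquad\max_iR_i\lesssim\log^2n.\tag{14}$$
Below, $d$ denotes an absolute exponent that may increase from line to line.

For $j\le k$ we have $F_i(t_j)\le4R_iu_j$. Together with (11) and (13), this gives
$$F\big((t_j-z)/a_i\big)\lesssim R_iu_j(1+h_k|z|)^4.\tag{15}$$
At $z=\zeta_i$, the left side is the probability of $\{y_i\le t_j\}$ given all $x_r$ with $r\ne i$.

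The next lemma shows that a row with a sharp tail can contain only a small admixture of the other rows.

**Lemma 7.** *For every row $i$ and every $i_0\in\mathcal R_*$, we have $h_k\sigma_i\lesssim R_i^4$ and $h_k|a_i-a_{i_0}|\lesssim R_i^{20}$.*

*Proof.* Put $j=j_i$. Since $F_i(t_j)-F_i(t_{j+1})\ge u_j/8$, Lemma 5 and (3) give a point $t\le t_j$ with
$$f_i(t)\gtrsim u_jh_j\gtrsim u_kh_k .$$
Suppose that $\sigma_i>0$, so that the density of $\zeta_i$ is at most $1/\sigma_i$. For $v\ge u_k$, split the convolution integral for $f_i(t)$ according to whether $F(x_i)\le v$. The first part is at most $v/\sigma_i$. The second is empty if $v\ge1$. Otherwise $f\le h(v)F$ on it, so it is at most $h(v)F_i(t)/a_i$. By (12),
$$f_i(t)\le v/\sigma_i+C(u_k/v)^{1/4}R_iu_kh_k .$$
Take $v=C'R_i^4u_k$ with $C'$ large. The last term is then at most half of the lower bound on $f_i(t)$. This proves the first claim.

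Next put $z=h_k(t_j/a_i-q)$ and $Z=h_k\zeta_i/a_i$. By (11), $F(t_j/a_i)\le11u_j<1/2$. Between $q$ and the median, $f\ge u_kh_k/2$. Hence $z\le22R_i$.

If $z<0$, apply (4) on $\{|Z|\le|z|/2\}$ and (13) on its complement. This gives
$$\frac14\le\frac{F_i(t_j)}{u_k}=\frac{\mathbb EF\big(q+(z-Z)/h_k\big)}{u_k}\le e^{-|z|/2}+\frac{C\,\mathbb E(1+|Z|)^5}{|z|}.$$
Thus $|z|\lesssim R_i^{20}$ in all cases.

The same argument, with the same $j$, applies to row $i_0$. That row matches level $j$ and has $h_k\sigma_{i_0}\le\gamma$. Subtracting the two values of $z$ and using $|t_j|\ge1/10$ proves the second claim. ∎

By (12), (14), and Lemma 7, the rows outside $\mathcal R$ satisfy
$$\Lambda\sum_{i\notin\mathcal R}R_i^d\{\sigma_i^2+(a_i-a_{i_0})^2\}\lesssim1.\tag{16}$$

### C.4 Means and variances of the statistics

Put $g_i=g(y_i)$ and $e_i=\mathbb Eg_i$, and define
$$M=1+\sum_ie_i^2+\Lambda\sum_{i\in\mathcal R}\sigma_i^2 .$$
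By (16), $\Lambda\sum_iR_i^d\sigma_i^2\lesssim M$.

Let $\Psi(a,z)=\int g(ax+z)\,d\mu(x)$, so that $\mathbb E_ig_i=\Psi(a_i,\zeta_i)$. On $(t_{j+1},t_j)$ with $j\le k$, we have $g'=-\Lambda^{-1/2}\hat h_j^2$, and $g'=0$ elsewhere. Hence (15) gives $|\partial_z\Psi(a_i,z)|\lesssim\sqrt\Lambda R_i(1+h_k|z|)^4$. By Lemma 7,
$$\|\mathbb E_ig_i-\Psi(a_i,0)\|_4\lesssim\sqrt\Lambda\,R_i^d\sigma_i.\tag{17}$$

**Lemma 8.** *We have $M\gtrsim\Lambda\|\boldsymbol\Delta\|_F^2\gtrsim\sqrt{b\,n_l}$.*

*Proof.* Choose $i_0\in\mathcal R_*$ to minimize $|e_i|$, and put $a_*=a_{i_0}$. Then $pe_{i_0}^2\le4M$. The definition of the median also gives $p\Lambda\sigma_*^2\le4M$.

Up to an additive constant,
$$\Psi(a,0)=\Lambda^{-1/2}\sum_{j\le k}\hat h_j^2\int_{t_{j+1}}^{t_j}F(t/a)\,dt .$$
Every integrand is nondecreasing in $a$, because $t\le-1/10$. By Lemma 5, its value at $a_*$ lies in $[u_j/256,11u_j]$. Moreover, $f\gtrsim u_jh_j$ wherever $F\in[u_j/512,16u_j]$. Therefore
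$$|F(t/a_i)-F(t/a_*)|\gtrsim u_j\min\{1,h_j|a_i-a_*|\}.$$
For $i\in\mathcal R$, Lemma 7 gives $h_j|a_i-a_*|\lesssim1$. Using (17), we find
$$\sqrt\Lambda\,|a_i-a_*|\lesssim|\Psi(a_i,0)-\Psi(a_*,0)|\lesssim|e_i|+|e_{i_0}|+\sqrt\Lambda(\sigma_i+\sigma_*).$$
Together with (16), this yields $\Lambda\sum_i(a_i-a_*)^2\lesssim M$.

By (9), $|\sum_ia_i^2-p|\lesssim1$. Hence
$$p(a_*-1)^2\lesssim1/p+\sum_i(a_i-a_*)^2 .$$
Since $\Lambda\lesssim n$, it follows that $\Lambda\sum_i\{(a_i-1)^2+\sigma_i^2\}\lesssim M$. The last sum is $\|\boldsymbol\Delta\|_F^2$, and (12) completes the proof. ∎

**Lemma 9.** *For every array $\mathbf B$ with rows $\mathbf B_i$,*
$$\mathbb E\langle\mathbf B,\boldsymbol\xi\rangle^2\lesssim\sum_i(R_i^d+M)|\mathbf B_i|^2 .$$
*Moreover, $\mathbb E\xi_{ir}^2\lesssim R_i^d+e_i^2$.*

*Proof.* Write $\langle\mathbf B,\boldsymbol\xi\rangle=\sum_iP_i$, where $P_i=g_iz_i$ and
$$z_i=\sum_{r\ne i}B_{ir}y_r=z_i^0+\kappa_ix_i .$$
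Here $z_i^0$ is affine and does not involve $x_i$. We have $\|z_i^0\|_4+|\nabla z_i|\lesssim|\mathbf B_i|$. The symmetry of $\mathbf A$ gives $|\kappa_i|\le\sigma_i|\mathbf B_i|$.

For $j\le k$, we claim that
$$\mathbb E[z_i^2;\,y_i\le t_j]\lesssim R_i^du_j|\mathbf B_i|^2.\tag{18}$$
For $z_i^0$, this follows from (15), Lemma 7, and the Cauchy–Schwarz inequality. For $\kappa_ix_i$, use $\mathbb E[x_i^2;y_i\le t_j]\lesssim(R_iu_j)^{1/2}$ and $\sigma_i^2\lesssim R_i^8h_k^{-2}\lesssim R_i^8u_j^{1/2}$.

From (7), (18), and Lemma 7, we obtain $\mathbb EG(y_i)^2\lesssim R_i$ and
$$\mathbb E[G(y_i)^2z_i^2]+\sigma_i^2\,\mathbb E[G'(y_i)^2z_i^2]\lesssim R_i^d|\mathbf B_i|^2 .$$
The constant $G-g$ equals $\mathbb EG(y_i)-e_i$. Consequently,
$$\|P_i\|_2^2+\sum_{r\ne i}\|\partial_rP_i\|_2^2\lesssim(R_i^d+e_i^2)|\mathbf B_i|^2 .$$
This proves the bound on $\mathbb E\xi_{ir}^2$. By Lemma 3, it also gives the required bound for $\sum_i(P_i-\mathbb E_iP_i)$.

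Finally, $\mathbb E_iP_i=z_i^0\,\mathbb E_ig_i+\kappa_i\mathbb E_i[G(y_i)x_i]$. By (17) and $\Lambda\gtrsim1$,
$$\|\mathbb E_iP_i\|_2\lesssim\big(|e_i|+\sqrt\Lambda R_i^d\sigma_i\big)|\mathbf B_i|.$$
The Cauchy–Schwarz inequality gives $\sum_i\|\mathbb E_iP_i\|_2\lesssim\sqrt M\,|\mathbf B|$. ∎

Let $\boldsymbol\theta=\mathbb E\boldsymbol\xi$. Define the $p\times p$ matrix $\boldsymbol\Gamma$ by $\Gamma_{ir}=\mathbb E[g_ix_r]$ for $i\in\mathcal R$ and $r\ne i$, with all other entries zero. For $i\in\mathcal R$, put $\gamma_i=\mathbb E[g_ix_i]$. Then $|\gamma_i|\le\|G(y_i)\|_2\lesssim1$.

**Lemma 10.** *We have $\sqrt M\lesssim1+|\boldsymbol\theta|+\|\boldsymbol\Gamma\|$.*

*Proof.* Let $\tau(x)=f(x)^{-1}\int_x^\infty tf(t)\,dt\ge0$ be the Stein kernel of $\mu$. For $i\in\mathcal R$ and $r\ne i$, integration by parts in $x_r$ gives
$$\Gamma_{ir}=-A_{ir}\Lambda^{-1/2}\sum_{j\le k}\hat h_j^2\,\mathbb E[\tau(x_r);\,t_{j+1}<y_i\le t_j].$$
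Since $f\le1$ and $\mu$ is centered, $\tau(x)\ge\min\{F(x),1-F(x)\}^2/2$. Thus $\mathbb P(\tau(x_r)<s^2/2)\le2s$ for every $s>0$. By (15) and the Cauchy–Schwarz inequality,
$$\mathbb P\big(y_i\le t_j,\ \tau(x_r)<s^2/2\big)\lesssim u_j\sqrt s .$$
On the other hand, $\mathbb P(t_{j+1}<y_i\le t_j)\ge u_j/8$. Taking $s$ to be a small constant shows that each expectation in the sum is $\gtrsim u_j$. Hence $|\Gamma_{ir}|\gtrsim\sqrt\Lambda|A_{ir}|$, and
$$\|\boldsymbol\Gamma\|_F^2\gtrsim\Lambda\sum_{i\in\mathcal R}\sigma_i^2 .$$

For $i\in\mathcal R$ and $r\notin\{0,i\}$,
$$\theta_{ir}=\Gamma_{ir}+(\boldsymbol\Gamma\boldsymbol\Delta)_{ir}+\gamma_iA_{ir}.$$
Therefore $\|\boldsymbol\Gamma\|_F\le|\boldsymbol\theta|+(\|\boldsymbol\Gamma\|+C)\|\boldsymbol\Delta\|_F$. The claim follows from $\|\boldsymbol\Delta\|_F\lesssim1$ and $\theta_{i0}=e_i$. ∎

### C.5 Completion of the proof

By Lemma 8, $M$ is large when $b$ is large. Lemma 10 then leaves two cases.

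*Case 1: $|\boldsymbol\theta|^2\gtrsim M$.* Put $\mathbf C=\mathbb E\boldsymbol\xi\boldsymbol\xi^T$. By Lemma 9, $\mathbf C\preceq\mathbf D$, where $\mathbf D$ is diagonal with entries $C(R_i^d+M)$. Using (14), we obtain
$$\boldsymbol\theta^T\mathbf C\boldsymbol\theta\lesssim(M+\log^{2d}n)|\boldsymbol\theta|^2$$
and
$$\operatorname{tr}\mathbf C^2\le\operatorname{tr}(\mathbf C\mathbf D)\lesssim p\sum_i(R_i^d+M)(R_i^d+e_i^2)\lesssim p^2M+pM^2 .$$
By (5) and Chebyshev's inequality, $U_l\ge|\boldsymbol\theta|^2/2\gtrsim M$ with probability at least $1-C/M-o(1)$.

*Case 2: $\|\boldsymbol\Gamma\|^2\gtrsim M$.* Let $\mathbf v$ and $\mathbf w$ be leading left and right unit singular vectors of $\boldsymbol\Gamma$, and put $W=\sum_iv_ig_i$. The vector $\mathbf v$ is supported on $\mathcal R$, so Lemma 9 with $B_{i0}=v_i$ gives $\|W\|_2^2\lesssim M$. For large $M$, Hölder's inequality gives
$$\sqrt M\lesssim\|\boldsymbol\Gamma\|-\max_{i\in\mathcal R}|\gamma_i|\le\mathbb E[W\,\mathbf w^T\mathbf x]\lesssim\|W\|_{4/3}\le\|W\|_1^{1/2}\|W\|_2^{1/2}.$$
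Hence $\mathbb E|W|\gtrsim\sqrt M$. The statistic $V_l$ is at least the average of $N$ independent copies of $|W|$. Therefore $V_l^2\gtrsim M$ with probability at least $1-C/N$.

In either case, Lemma 8 gives $\max(U_l,V_l^2)\gtrsim\sqrt{b\,n_l}$ with probability at least $1-Cb^{-1/2}-o(1)$. Choose $b=b_2$ sufficiently large. Then the statistic exceeds $\sqrt{n_l}$ with probability at least $1-\alpha$, uniformly in $\mu$, $\boldsymbol\Sigma$, and the conditioned data. This proves Theorem 2. ∎
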